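\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\umach}{\mathbf{u}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\begin{frontmatter}
\title{Rigidity of phase-field integrators: all invariant varieties are affine,
and protecting one subspace gives accuracy for all time}
\author{Claude}
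\date{Autonomous unpublished manuscript}

\begin{abstract}
Rounding errors can drive a phase-field simulation to the wrong steady state by
breaking a symmetry of the data. Existing remedies protect a prescribed
symmetry. We determine everything that needs protection. The main result is a
rigidity theorem for exponential, implicit--explicit and explicit Runge--Kutta
schemes applied to the Allen--Cahn equation on an arbitrary grid: every
irreducible algebraic variety that is invariant for all step sizes is an affine
subspace. The number of stages is arbitrary, and for one-stage schemes the
theorem holds for every polynomial vector field whose leading part has no
nontrivial complex zero. Consequently, from \emph{every} initial datum, varying
the step sizes alone fills an open part of the smallest invariant affine
subspace containing it, which we call its hull. Suppose the scheme is energy
stable and locally invertible and the equilibria are nondegenerate. Then, for
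every datum and almost every choice of finitely many initial steps, any
implementation that stays in the hull has error of the order of machine
precision, uniformly in time. For the one-dimensional Fourier method the hull
is, with two explicit exceptions, the fixed-point space of the symmetries of the
datum. In two dimensions we exhibit data for which preserving all grid
symmetries is not enough.
\end{abstract}

\begin{keyword}
Allen--Cahn equation \sep symmetry breaking \sep rounding errors \sep
invariant varieties \sep exponential integrators \sep long-time simulation
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

On a grid with $n$ nodes, the Allen--Cahn equation becomes
\begin{equation}\label{eq:AC}
 u'=-\kappa^2Lu+u-u^3,\qquad u\in\R^n,
\end{equation}
where $L$ approximates $-\Delta$ and products are taken nodewise. Li, Quan, Tang
and Yang~\cite{LQTY} found that rounding sends simulations with odd data to the
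wrong steady state, and they introduced a filter that restores parity. Li and
Liu~\cite{LL} replaced the filter by a decomposition into symmetry channels,
which preserves reflections and half-period translations exactly in
floating-point arithmetic.

This leaves a question: \emph{once the symmetries are protected, is the computed
limit right?} An experiment in~\cite{LL} shows the difficulty. For the datum
$\sin2x\sin2y$, protecting the reflections led to a second failure, and another
group had to be added. Nothing says when this process ends. The scheme might
have further invariant sets, flat or curved, or the datum might lie on the
stable manifold of a saddle for no visible reason. Theorems about almost every
datum cannot decide the matter, because the data used in computations are
special. We answer the question for every datum, assuming instead that finitely
many step sizes are generic.

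\paragraph{The idea in brief}
Truncation error destroys every curved invariant variety and none of the flat
ones. To see why, suppose that a curve $y=x+c/x+\cdots$ is invariant under an
Euler step for a cubic equation. Take $x$ large and $\tau=s/x^2$. To leading
order the step multiplies $x$ by $1-s$, so the gap $y-x$ must change by
\begin{equation}\label{eq:idea}
 \frac{c}{x}\ \longmapsto\ \frac{c}{x}\cdot\frac1{1-s}.
\end{equation}
But every term that an explicit step can produce is a polynomial in $s$, so
$c=0$. A general form of this argument shows that each invariant variety is a
translate of its asymptotic cone, once that cone is known to be linear.

\paragraph{Main contributions}
\begin{enumerate}
\item \textbf{Rigidity of invariant varieties.} For a class of schemes that
 includes IMEX1, ETD1, ETDRK2, ETDRK4, ARS(4,4,3) and classical RK4, every
 irreducible variety that is invariant for all step sizes is an affine subspace
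 (Theorem~\ref{thm:rigid}). No assumption is made on $L$, $\kappa$ or the order
 of the scheme.
\item \textbf{Accessibility through the step sizes.} Let $W$ be the smallest
 invariant affine subspace containing the datum, and let $k=\dim W$. The map
 from the first $k$ step sizes to the $k$th iterate has full rank almost
 everywhere (Theorem~\ref{thm:access}).
\item \textbf{Accuracy for all time, from every datum.} For almost every choice
 of these $k$ steps, rounding errors that stay in $W$ are amplified by a factor
 independent of the time horizon. This factor exceeds $\Lambda$ with probability
 $O(\Lambda^{-\beta})$. Arbitrarily small errors in other directions can change
 the limit exactly when it is unstable transversally to $W$
 (Theorem~\ref{thm:round}).
\item \textbf{When symmetry is the whole answer.} For the one-dimensional
 Fourier method, $W$ is the fixed-point space of the stabilizer of the datum,
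 with two explicit exceptions (Theorem~\ref{thm:oneD}). In two dimensions a
 datum can need protection although it has no grid symmetry at all
 (Section~\ref{sec:twoD}).
\end{enumerate}

\noindent The closest earlier convergence result is \cite[Thm.~4.1]{LQTY}. It
treats filtered IMEX1 in one continuous space variable, with $\kappa=0.9$ and odd
data whose energy is below that of the zero state. The same paper asks for a
general, fully discrete theory. Saddle avoidance for gradient methods is known
for almost all initial points~\cite{LSJR,MB}, and random step sizes have been
used for uncertainty quantification~\cite{AG}. Runge--Kutta methods preserve
invariant hyperplanes but in general do not preserve invariant
quadrics~\cite{Tapley}. Theorem~\ref{thm:rigid} excludes curved varieties of
every degree and codimension, for each individual vector field in our class.
Medvedev and Scanlon~\cite{MS} classified the invariant varieties of a single
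polynomial map acting coordinatewise; our maps couple the coordinates, and we do
not use their result. The rank argument in \ref{app:access} is standard in
discrete-time control~\cite{JS}. The linear subspaces in Section~\ref{sec:AC} are
the invariant polydiagonals of network dynamics~\cite{NSS}. That such subspaces
need not come from symmetries of the domain is known for lattices~\cite{GNS} and
for Neumann problems~\cite{Crawford}.

Section~\ref{sec:setting} defines the schemes. Section~\ref{sec:rigid} treats
rigidity and accessibility, and Section~\ref{sec:fp} treats rounding.
Section~\ref{sec:AC} identifies the subspaces for~\eqref{eq:AC}, and
Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

%======================================================================
\section{Setting and exact-arithmetic invariants}\label{sec:setting}

\subsection{Vector fields and discretizations}
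Let $F:\R^n\to\R^n$ be a polynomial vector field of degree $D\ge2$, and let $Q$
be its homogeneous part of degree $D$. We call $Q$ \emph{regular} if $Q(v)\neq0$
for all $v\in\C^n\setminus\{0\}$. We call it \emph{diagonal} if
$Q(v)_i=c_iv_i^D$ with all $c_i\ne0$. A diagonal $Q$ is regular, and
\eqref{eq:AC} has $Q(v)=-v^3$. Fix a real matrix $A$ and put
$\mathcal N(u)=F(u)+Au$. For \eqref{eq:AC} we take $A=\kappa^2L+S\,\Id$, where
$S\ge0$ is a stabilization constant.

\begin{definition}[class $\mathfrak R$]\label{def:class}
An $r$-stage scheme $\Phi_\tau$ belongs to $\mathfrak R$ if
\begin{equation}\label{eq:scheme}
 U_1=u,\qquad
 U_{i+1}=u+\tau\sum_{j=1}^{i}a_{ij}(\tau A)\big(\mathcal N(U_j)-Au\big)
 \quad(1\le i\le r),\qquad \Phi_\tau(u)=U_{r+1}.
\end{equation}
Here the $a_{ij}$ are real power series converging near $0$, with
$a_{ii}(0)\neq0$ and $\sum_ja_{rj}(0)=1$. The matrices $a_{ij}(\tau A)$ extend
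real-analytically to the range $0\le\tau\le\tau_+$ of steps considered.
\end{definition}

IMEX1 has $a_{11}(z)=1/(1+z)$, and ETD1 has $a_{11}(z)=(1-\ee^{-z})/z$. Formula
\eqref{eq:scheme} is the usual form of explicit exponential Runge--Kutta
methods~\cite{HO}, including ETDRK2 and ETDRK4~\cite{CM}. Consider next an
implicit--explicit method whose output is its last stage, with an explicit
tableau $a^{\rm E}$ acting on $U_1,\dots,U_r$ and a lower triangular implicit
tableau $a^{\rm I}$ acting on $U_2,\dots,U_{r+1}$. If their row sums agree, it
has the form \eqref{eq:scheme} with $a(z)=(\Id+za^{\rm I})^{-1}a^{\rm E}$. This
covers ARS(4,4,3)~\cite{ARS}. Explicit Runge--Kutta methods such as RK4 have
polynomial $a_{ij}$.

Throughout the paper $\Phi_\tau\in\mathfrak R$, and we assume that
\begin{equation}\tag{H}\label{eq:H}
 \text{either $Q$ is diagonal and $r$ is arbitrary, or $Q$ is regular and $r=1$.}
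\end{equation}

\subsection{Invariant varieties and the hull of a datum}
An algebraic set $V\subset\C^n$ is \emph{invariant} if $\Phi_\tau(V)\subset V$
for all small complex $\tau$. By analytic continuation it is equivalent to
require this on any nontrivial subinterval of $[0,\tau_+]$. A real affine
subspace is invariant if its complexification is. ``Generic'' means outside a
proper algebraic or analytic subset.

Every $u^0\in\R^n$ lies in a smallest invariant complex affine subspace. It is
stable under conjugation, and we call the set $W(u^0)$ of its real points the
\emph{hull} of $u^0$. Since $\partial_\tau\Phi_\tau|_{\tau=0}=F$, the field $F$
is tangent to every invariant affine subspace.

%======================================================================
\section{Why there are no other invariants: rigidity and accessibility}
\label{sec:rigid}

\subsection{The scheme at large amplitude}
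Put $\Psi(\eps,s,v)=\eps\,\Phi_{s\eps^{D-1}}(v/\eps)$. The rescaled stages
$V_i=\eps U_i$ satisfy
\[
 V_{i+1}=v+s\sum_{j\le i}a_{ij}(s\eps^{D-1}A)
 \big(\eps^D\mathcal N(V_j/\eps)-\eps^{D-1}Av\big).
\]
The expression $\eps^D\mathcal N(v/\eps)$ is a polynomial in $(\eps,v)$ that
equals $Q(v)$ at $\eps=0$. Hence $\Psi$ is holomorphic near $\{\eps=0\}$, and
\begin{equation}\label{eq:poly}
 \text{each Taylor coefficient of $\Psi$ in $\eps$ is a polynomial in $(s,v)$.}
\end{equation}
The limit $g_s=\Psi(0,s,\cdot)$ is the explicit Runge--Kutta map for $v'=Q(v)$
with coefficients $a_{ij}(0)$. By induction on the stages,
\begin{equation}\label{eq:g}
 g_s(v)=\sum_{j=0}^{\sigma}s^jg^{(j)}(v),\qquad \sigma=1+D+\dots+D^{r-1},
\end{equation}
where $g^{(j)}$ is homogeneous of degree $1+j(D-1)$, $g^{(0)}=\Id$, $g^{(1)}=Q$,
and $g^{(\sigma)}$ is a nonzero multiple of the $r$th iterate of $Q$. For
$s\ne0$, therefore, $g_s$ has degree $\Delta=D^r$ and a regular leading part.

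Call an algebraic set \emph{$g$-invariant} if every $g_s$ maps it into itself.
Each irreducible component $Z$ of such a set is $g$-invariant, because the
closure of $\bigcup_sg_s(Z)$ is irreducible and contains $Z$.

\begin{lemma}[degree count]\label{lem:degree}
Let $Z\subset\C^n$ be irreducible of dimension $j$, with $g_1(Z)\subset Z$. Then
$g_1:Z\to Z$ is finite and surjective, and a generic point of $Z$ has exactly
$\Delta^j$ preimages in $Z$.
\end{lemma}
\begin{proof}
By regularity, $g_1$ extends to a finite morphism of $\mathbb P^n$ that pulls the
hyperplane at infinity back to $\Delta$ times itself. Finiteness and equality of
dimensions give surjectivity. The projection formula gives
$\deg(g_1|_Z)\deg Z=\Delta^j\deg Z$.
\end{proof}

\begin{lemma}[invariant cones]\label{lem:cone}
Every irreducible $g$-invariant cone $C$ is a linear subspace. Moreover, there
are linear coordinates $(x,y)$ with $C=\{y=0\}$ in which the normal
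linearization $M(s,x)=\partial_y(g_s)_y(x,0)$ has the following property. For
generic $x$ and every vector $\eta$, each entry of $M(s,x)\eta$ is a polynomial
in $s$ that is either constant or of degree $\sigma$.
\end{lemma}
The proof is in \ref{app:cone}. It is the only place where the two cases of
\eqref{eq:H} are treated separately.

\begin{lemma}[generic accessibility of the limit]\label{lem:generic}
Let $W_0$ be a $g$-invariant linear subspace of dimension $k\ge1$, and put
$\widehat G(\mathbf s,v)=g_{s_k}\circ\dots\circ g_{s_1}(v)$. Then
$\det\partial_{\mathbf s}\widehat G$ is a nonzero polynomial on $\C^k\times W_0$.
\end{lemma}
\begin{proof}
Let $Z_m(v)$ be the Zariski closure of the set of points reached from $v$ in $m$
steps. These sets are irreducible and increase with $m$. Once two consecutive
ones agree, the sequence is constant. Hence $Z(v)=Z_k(v)$ is the smallest
$g$-invariant algebraic set containing $v$. Its dimension is the maximal rank of
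$\partial_{\mathbf s}\widehat G(\cdot,v)$, so it takes its largest value $p$ on a
dense Zariski open set $U\subset W_0$.

By Lemma~\ref{lem:degree} there is a dense Zariski open set $U'\subset U$ whose
points have $\Delta^k$ preimages under $g_1|_{W_0}$, all lying in $U$. Fix
$v\in U'$. Let $z\in Z(v)\cap U'$, and let $z'\in W_0$ satisfy $g_1(z')=z$. Then
$Z(z)$ is contained in both $Z(v)$ and $Z(z')$. All three sets are irreducible of
dimension $p$, so they coincide, and $z'\in Z(v)$. Thus a generic point of $Z(v)$
has $\Delta^k$ preimages in $Z(v)$. Lemma~\ref{lem:degree} gives $p=k$.
\end{proof}

\subsection{Core theorems}
\begin{theorem}[rigidity]\label{thm:rigid}
Under \eqref{eq:H}, every irreducible invariant algebraic set $V\subset\C^n$ is
an affine subspace.
\end{theorem}

\begin{theorem}[accessibility from every datum]\label{thm:access}
Under \eqref{eq:H}, let $u^0\in\R^n$ be arbitrary, with $k=\dim W(u^0)\ge1$. The
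Jacobian determinant of the real-analytic map
\[
 G:[0,\tau_+]^k\to W(u^0),\qquad
 G(\tau_1,\dots,\tau_k)=\Phi_{\tau_k}\circ\dots\circ\Phi_{\tau_1}(u^0),
\]
is not identically zero. In particular, if $(\tau_1,\dots,\tau_k)$ has a density,
then the $k$th iterate has a density on $W(u^0)$.
\end{theorem}
The proofs are in \ref{app:rigid} and \ref{app:access}. Clearly fewer than $k$
steps cannot give a density.

\begin{remark}[role of the hypotheses]
Rigidity is a property of the discretization. The exact flow of \eqref{eq:AC}
with $L=0$ preserves the curved varieties $(1-u_1^2)u_2^2=c\,(1-u_2^2)u_1^2$.
Regularity cannot be dropped either: if $F(u)=p(u)u$ with a scalar polynomial $p$,
and $A=0$, then every cone is invariant.
\end{remark}

%======================================================================
\section{Accuracy for all time: floating-point analysis}\label{sec:fp}

\subsection{Energy stability and the rounding model}
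In this section $F=-\nabla E$ for some inner product, with norm $|\cdot|$. We
assume that $E$ is coercive and that its real critical points are nondegenerate.
Fix $u^0$ and put $K=\{E\le E(u^0)+1\}$.

\begin{definition}[admissible steps]
An interval $\mathcal I=[\tau_-,\tau_+]$ with $0<\tau_-<\tau_+$ is
\emph{admissible} if there is $c_0>0$ such that, for all $u\in K$ and
$\tau\in\mathcal I$,
\begin{equation}\label{eq:adm}
 E(\Phi_\tau(u))\le E(u)-c_0|\nabla E(u)|^2,\qquad \det D\Phi_\tau(u)\ne0 .
\end{equation}
\end{definition}

Every interval with $\tau_+$ small enough is admissible. Indeed, induction on the
stages gives $\Phi_\tau(u)=u+\tau F(u)+O(\tau^2|F(u)|)$ and
$D\Phi_\tau=\Id+O(\tau)$, uniformly on $K$. Only \eqref{eq:adm} is used below, so
large steps are allowed whenever they satisfy it.

Given steps $\tau_m\in\mathcal I$, write $u^m=\Phi_{\tau_m}(u^{m-1})$ for the
orbit in exact arithmetic. It converges to an equilibrium $u^\infty$, as shown in
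\ref{app:round}. Let $W'$ be an invariant real affine subspace containing $u^0$.
A \emph{$\delta$-orbit in $W'$} is a sequence $\tilde u^m\in W'$ with
\begin{equation}\label{eq:pseudo}
 |\tilde u^0-u^0|\le\delta,\qquad
 |\tilde u^m-\Phi_{\tau_m}(\tilde u^{m-1})|\le\delta .
\end{equation}
On bounded sets, the usual normwise rounding analysis gives \eqref{eq:pseudo}
with $\delta=O(\umach)$, where $\umach$ is the unit roundoff. This includes the
rounding of the steps themselves. A standard code corresponds to $W'=\R^n$, and
the channel schemes of~\cite{LL} correspond to a fixed-point subspace. No
randomness is assumed of the errors. An equilibrium $q\in W'$ is \emph{stable in
$W'$} if the Hessian of $E|_{W'}$ at $q$ is positive definite.

\subsection{What must be protected}
\begin{theorem}[time-uniform accuracy]\label{thm:round}
Let $u^0\in\R^n$ be arbitrary, let $W=W(u^0)$ and $k=\dim W$, and let
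$\mathcal I$ be admissible. Choose $(\tau_1,\dots,\tau_k)$ uniformly in
$\mathcal I^k$. Let $\tau_{k+1},\tau_{k+2},\dots$ be any fixed sequence in
$\mathcal I$, for example a constant one. There are $C,\beta>0$, independent of
that sequence, such that the following hold.
\begin{enumerate}
\item[(i)] Almost surely, $u^\infty$ is stable in $W$.
\item[(ii)] For each $\Lambda\ge1$, outside an event of probability at most
 $C\Lambda^{-\beta}$, every $\delta$-orbit in $W$ with $\delta\le1/(C\Lambda)$
 satisfies
 \begin{equation}\label{eq:uniform}
  \sup_{m\ge0}|\tilde u^m-u^m|\le\Lambda\delta .
 \end{equation}
\item[(iii)] Fix any step sequence in $\mathcal I$ and any invariant real affine
 subspace $W'\supset W$. If $u^\infty$ is stable in $W'$, then all
 $\delta$-orbits in $W'$ satisfy $\sup_m|\tilde u^m-u^m|=O(\delta)$ as
 $\delta\to0$. Otherwise, almost every point of $W'$ near $u^0$ has an exact
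 orbit whose limit differs from $u^\infty$.
\end{enumerate}
\end{theorem}
The proof is in \ref{app:round}. Taking $\Lambda=\delta^{-1/2}$ in (ii) shows that
$O(\log(1/\epsilon))$ bits give error at most $\epsilon$ for all time, with
probability at least $1-\epsilon$. By (i) and (iii), for almost every choice of
steps, arbitrarily small errors can change the limit only by leaving the hull.

%======================================================================
\section{Hulls for the Allen--Cahn equation}\label{sec:AC}

\subsection{Arbitrary grids}
Let $L$ be self-adjoint and positive semidefinite for an inner product
$\sum_i\omega_iu_iv_i$ with $\omega_i>0$. This covers Fourier, cosine and sine
collocation, standard finite differences, and finite elements with lumped mass.
Then \eqref{eq:AC} is the gradient flow of a coercive energy. A linear subspace
is \emph{polydiagonal} if it is spanned by vectors $w_1,\dots,w_k$ with entries
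in $\{0,\pm1\}$ and disjoint supports. The nodes outside these supports are its
\emph{zero nodes}.

\begin{proposition}[invariant subspaces]\label{prop:AC}
\begin{enumerate}
\item[(i)] For all but finitely many $\kappa>0$, all equilibria of \eqref{eq:AC}
 are nondegenerate.
\item[(ii)] For every $\kappa>0$, the invariant real affine subspaces are exactly
 the sets $b+W_0$, where $W_0$ is an $L$-invariant polydiagonal subspace and $b$
 is an equilibrium supported on its zero nodes. In particular, the hull does not
 depend on the scheme.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Complex solutions of $u^3-u+\lambda Lu=0$ satisfy
$\|u\|_\infty^2\le1+|\lambda|\|L\|_\infty$. So the set of $\lambda\in\C$ that
admit a degenerate solution is closed as well as constructible. It omits
$\lambda=0$, and is therefore finite.

(ii) Let $b+W_0$ be invariant. Each homogeneous part of $w\mapsto F(b+w)$ maps
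$W_0$ into itself. Thus $w^3$, $bw^2$, $\kappa^2Lw+3b^2w$ and $F(b)$ lie in $W_0$
for all $w\in W_0$. By polarization, $W_0$ is closed under triple products, and
hence under odd polynomials applied nodewise. Interpolating on the values of a
generic $w\in W_0$ shows that $W_0$ is polydiagonal, as in
\cite[Prop.~4.1]{NSS}. After subtracting $\sum_abw_a^2\in W_0$, we may assume that
$b$ is supported on the zero nodes. Then $b^2w=0$, so $LW_0\subset W_0$. The
vectors $b$, $b^3$ and $Lb$ are now orthogonal to $W_0$, and so $F(b)=0$.

Conversely, such a subspace satisfies $F(b+w)=F(w)\in W_0$ and $AW_0\subset W_0$.
Since $\mathcal N(U_j)-Au=F(U_j)+A(U_j-u)$, every stage stays in $b+W_0$.
\end{proof}

\begin{remark}[an implementation that stays in the hull]
The hull is found once, by exact linear algebra. Start from $W=\{u^0\}$ and add
the span of $F(W)$ to its direction space until nothing changes. During the run,
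store only the coefficients in $u=b+\sum_ax_aw_a$. At each step, assemble $u$,
call any existing routine for $\Phi_\tau$, and read $x_a$ off one node of the
support of $w_a$. The represented state lies in $W$ exactly, and the error per
step remains $O(\umach)$. Theorem~\ref{thm:round}(ii) therefore applies.
\end{remark}

\subsection{One dimension: symmetry is the only obstruction}
Let $L$ be the Fourier collocation matrix of $-\partial_x^2$ on $N$ equispaced
points of $\R/2\pi\Z$. Its symbol is $\xi^2$ for $-N/2<\xi\le N/2$. Let
$\Gamma_N$ be the group of maps $(u_j)\mapsto(\varsigma u_{c\pm j})$, with
$c\in\Z/N\Z$ and $\varsigma=\pm1$. An element is \emph{sign-reversing} if
$\varsigma=-1$.

\begin{theorem}[hulls in one dimension]\label{thm:oneD}
Suppose that $u^0$ is not an equilibrium and does not satisfy $u^0_{j+2}=-u^0_j$
for all $j$. Then $W(u^0)=\Fix(\Stab(u^0))$, where the stabilizer is taken in
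$\Gamma_N$.
\end{theorem}
The proof is in \ref{app:oneD}. Together with Theorem~\ref{thm:round}, it shows
that in one dimension nothing beyond the stabilizer of the datum needs
protection. The following case is completely explicit.

\begin{corollary}[the case $\kappa>1$]\label{cor:kappa}
Let $\kappa>1$, let $u^0\in\R^N$ be arbitrary, and choose the steps as in
Theorem~\ref{thm:round}. If $u^0$ has a sign-reversing symmetry, then
$u^\infty=0$, and arbitrarily small errors can change the limit. If it has none,
then almost surely $u^\infty=\pm1$, and all $\delta$-orbits in $\R^N$ have error
$O(\delta)$ uniformly in time.
\end{corollary}
\begin{proof}
An equilibrium $u$ with mean $\bar u$ satisfies
\begin{equation}\label{eq:const}
 \kappa^2|u-\bar u|^2\le\kappa^2\langle Lu,u\rangle
 =\langle u-u^3,u-\bar u\rangle\le|u-\bar u|^2 .
\end{equation}
So the equilibria are $0$ and $\pm1$. They are nondegenerate, $\pm1$ are stable,
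and $0$ is unstable in the constant direction. A sign-reversing symmetry excludes
$\pm1$. Without one, either $u^0=\pm1$, or Theorem~\ref{thm:oneD} applies and the
hull contains the constants. Now use Theorem~\ref{thm:round}(i) and (iii).
\end{proof}

Some condition on the steps is necessary here. For a fixed small constant step,
the stable manifold of $0$ has dimension $N-1$. The data with a sign-reversing
symmetry lie in finitely many subspaces of dimension at most $N/2$, so for
$N\ge3$ they do not exhaust it.

\subsection{Two dimensions: grid symmetries are not enough}\label{sec:twoD}
\paragraph{A Neumann datum with no symmetry}
Use cosine collocation on the cell-centred $3N\times N$ grid in
$[0,3\pi]\times[0,\pi]$, with $N\ge3$ and $\kappa>3$. The smallest positive
eigenvalue of $L$ is $1/9$. As in \eqref{eq:const}, the only equilibria are $0$
and $\pm1$. Consider
\[
 W'=\mathrm{span}\{\cos jx\cos ly-\cos lx\cos jy:\ 0\le j,l<N\}.
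\]
These are the grid functions that are even about $x=\pi$ and $x=2\pi$, and odd
under $x\leftrightarrow y$ on $[0,\pi]^2$. Hence $W'$ is invariant. It contains
\[
 u^0=\cos x-\cos y+\cos2x-\cos2y,
\]
so $u^\infty=0$, and almost every small perturbation leads to $\pm1$ instead. Yet
no nontrivial symmetry of the rectangle maps $u^0$ to $\pm u^0$. Preserving all
symmetries of this datum puts no constraint on the errors. Staying in its hull
gives \eqref{eq:uniform}.

\paragraph{The periodic square}
Use Fourier collocation on the $N\times N$ grid, with $10\mid N$ and
$\kappa^2N^2<5$. Every mean-zero function of $j_1+2j_2$ modulo $5$ is an
eigenvector of $L$ with eigenvalue $N^2/5$. The data with values $(a,-a,0,0,0)$
on the five residues therefore form an invariant line. For $a\ne0$, a grid
symmetry of such a datum acts on the residues either as the identity or as
$\rho\mapsto1-\rho$ with a change of sign. So it also fixes $(0,0,1,0,-1)$. At
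every point of the line, this vector is an eigenvector of the Hessian with
eigenvalue $\kappa^2N^2/5-1<0$. The limit is thus unstable within the fixed-point
space of the full stabilizer, and Theorem~\ref{thm:oneD} does not extend to two
dimensions.

\begin{remark}[other phase-field models]
Theorems~\ref{thm:rigid} and~\ref{thm:access} apply, with any number of stages, to
all polynomial potentials of degree at least three and to the Swift--Hohenberg
equation. For the Cahn--Hilliard equation on a uniform periodic grid at fixed
mass, $Q(v)=-Lv^3$ on vectors of mean zero. A nontrivial zero of $Q$ is a multiple
of a vector of cube roots of unity with sum zero, which requires $3\mid n$. So
one-stage schemes are covered when $3\nmid n$. In each case
Theorem~\ref{thm:round} applies if the energy is coercive and the equilibria are
nondegenerate.
\end{remark}

%======================================================================
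\section{Conclusions}\label{sec:concl}

For the integrators considered here, the only irreducible invariant varieties
are affine subspaces, and the step sizes alone reach an open part of the smallest
one through the datum. That subspace is all an implementation has to protect in
order to follow the exact discrete solution for all time. In one periodic
dimension it is determined by symmetry, which justifies the strategy
of~\cite{LQTY,LL} provided the whole stabilizer is used. In two dimensions it can
be strictly smaller than the space determined by the grid symmetries.

The results have four limitations. First, the initial $k$ steps must be generic;
we do not know whether one generic constant step suffices. Second, the constants
in Theorem~\ref{thm:round} depend on the grid, the equation and the datum, and may
be very large in metastable regimes. Third, that theorem excludes bifurcation
values such as $\kappa=1$, and it controls rounding error rather than
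discretization error. Fourth, fully implicit schemes, multistep schemes and
logarithmic potentials are not covered.

\appendix
%======================================================================
\section{Proof of Lemma~\ref{lem:cone}}\label{app:cone}

\paragraph{Diagonal $Q$, any number of stages}
Put $t_i=c_iv_i^{D-1}$. By induction on the stages, $g_s(v)_i=v_i\psi(st_i)$ for a
polynomial $\psi$ of degree $\sigma$ with $\psi(0)=\psi'(0)=1$. Thus $Dg_s(v)$ is
diagonal with entries $\chi(st_i)$, where $\chi(z)=\psi(z)+(D-1)z\psi'(z)$ also
has degree $\sigma$.

Among the indices $i$ with $v_i\not\equiv0$ on $C$, declare $i\sim j$ if
$t_i\equiv t_j$ on $C$. By irreducibility, $i\sim j$ implies $v_i=\zeta_{ij}v_j$
on $C$ for a constant $\zeta_{ij}$. Hence $C$ lies in a linear subspace $W_0$ whose
dimension is the number $m$ of classes.

Let $v$ be a smooth point of $C$. For small $s$, the matrix $Dg_s(v)$ maps $T_vC$
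onto $T_{g_s(v)}C$, which contains $\partial_sg_s(v)$. So $T_vC$ contains the
vector $(Dg_s)^{-1}\partial_sg_s$, whose entries are
\[
 v_it_iR(st_i),\qquad R=\psi'/\chi .
\]
Since $R(0)=1$ and $R(\infty)=0$, the function $R$ is not constant. Let $X_j$ be
the vector field with entries $v_it_i^j$. Expanding in $s$ shows that $X_1$ and
some $X_l$ with $l\ge2$ are tangent to $C$. Because
\[
 [X_1,X_j]=(j-1)(D-1)X_{j+1},
\]
all $X_j$ with $j\ge l$ are tangent to $C$. At a generic point of $C$, the values
of $t_i$ on the $m$ classes are distinct and nonzero. By the Vandermonde
determinant, $X_l,\dots,X_{l+m-1}$ are independent there. Hence $\dim C\ge m$ and
$C=W_0$.

Take as $x$ one coordinate $v_j$ from each class. Take as $y$ the differences
$v_i-\zeta_{ij}v_j$ within each class, together with the coordinates that vanish
on $C$. Then $M(s,x)$ is diagonal, with entries $\chi(st_j)$ or $1$. This proves
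the second assertion.

\paragraph{Regular $Q$, one stage}
Here $g_s(v)=v+sQ(v)$ and $\sigma=1$, so the second assertion is automatic once
$C$ is linear. Since $C$ is a closed invariant cone,
\begin{equation}\label{eq:plane}
 \mathrm{span}\{v,Q(v)\}\subset C\qquad\text{for all }v\in C .
\end{equation}
Let $Z=\{z:\ C+\C z\subset C\}$. This is a linear subspace contained in $C$. Put
$k=\dim C$ and $j=\dim Z$. We claim that
\begin{equation}\label{eq:total}
 C\cap g_1^{-1}(Z)\subset Z .
\end{equation}
Let $z'\in C$ and $z=g_1(z')\in Z$. The germ of $C$ at $z$ is a translate of its
germ at $0$, which is analytically irreducible because $C$ is an irreducible
cone. The image of the germ $(C,z')$ under the finite map $g_1$ is an analytic
germ of dimension $k$. It is therefore all of $(C,z)$. So for each $w\in C$ there
are points $z_\eps\in C$ with $z_\eps\to z'$ and $g_1(z_\eps)=z+\eps w$ as
$\eps\to0$. By \eqref{eq:plane}, for every $t\in\C$,
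\[
 z+\eps w+\eps tz_\eps=(1+\eps t)z_\eps+Q(z_\eps)\in C .
\]
Subtracting $z\in Z$ and dividing by $\eps$ gives $w+tz_\eps\in C$. In the limit,
$w+tz'\in C$. Hence $z'\in Z$, which proves \eqref{eq:total}.

By Lemma~\ref{lem:degree}, the left side of \eqref{eq:total} maps onto $Z$. It
therefore has dimension $j$ and equals $Z$. So $g_1(Z)=Z$, and a generic $z\in Z$
has exactly $D^j$ preimages in $C$, all in $Z$. The matrix $Dg_1$ is invertible at
each of them, because $\det Dg_1$ equals $1$ at $0$ and so does not vanish
identically on $Z$. Since $g_1$ is proper, every point of $C$ near $z$ has at most
$D^j$ preimages in $C$. Generic points of $C$ have $D^k$. Hence $k=j$ and $C=Z$.
\qed

%======================================================================
\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

We may assume that $k=\dim V$ satisfies $0<k<n$.

\paragraph{Step 1 (a branch at infinity)}
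Let $\mathcal V\subset\C\times\C^n$ be the closure of
$\{(\eps,\eps u):\eps\ne0,\ u\in V\}$. It is an irreducible cone of dimension
$k+1$, and its fibre over $\eps=0$ is a cone of pure dimension $k$. The maps
$(\eps,v)\mapsto(\eps,\Psi(\eps,s,v))$ preserve $\mathcal V$ wherever they are
defined, so this fibre is $g$-invariant. Let $W_0$ be one of its components. By
Lemma~\ref{lem:cone} it is linear. We use the coordinates $(x,y)$ of that lemma
and write $g_s(x)$ for the restriction of $g_s$ to $W_0$.

If $x_0\in W_0$ lies on no other component, then $(0,x_0,0)$ is isolated in its
fibre under the projection of $\mathcal V$ to the variables $(\eps,x)$. The
projection is therefore finite near this point, and generically finite globally.
It is an unbranched covering off the zeros of a polynomial $\eps^ad(\eps,x)$ with
$d(0,\cdot)\not\equiv0$. Choose $x_0$ so that also $d(0,x_0)\ne0$. Locally the
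projection then branches only over $\eps=0$. Connected finite coverings of a
punctured disc times a polydisc are cyclic. By Riemann's extension theorem, a
local branch of $\mathcal V$ thus has the form
\[
 \eps=t^e,\qquad y=Y(t,x),
\]
where $e\ge1$, the function $Y$ is holomorphic near $(0,x_0)$, and $Y(0,x)=0$.

At $s=0$ the map $\Psi$ is the identity. For $t\neq0$ and small $s$ it therefore
keeps each point on its own sheet. Writing $v=(x,Y(t,x))$, we get
\begin{equation}\label{eq:inv}
 Y\big(t,\Psi_x(t^e,s,v)\big)=\Psi_y(t^e,s,v).
\end{equation}
By the identity theorem, this holds for all $(t,s,x)$ near $(0,0,x_0)$.

\paragraph{Step 2 (the leading term is polynomial along the scheme)}
Suppose that $Y\not\equiv0$. Write $Y=t^l\eta(x)+O(t^{l+1})$ with $l\ge1$ and
$\eta\not\equiv0$, and put $\alpha=1-l/e<1$. The coefficient of $t^l$ on the left
of \eqref{eq:inv} is $\eta(g_s(x))$. By \eqref{eq:poly}, every coefficient on the
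right is a polynomial in $s$. Hence, for each $x$ near $x_0$,
\begin{equation}\label{eq:etapoly}
 s\mapsto\eta(g_s(x))\quad\text{agrees near $s=0$ with a polynomial.}
\end{equation}
If $l<e$, then terms of order $\eps$ do not contribute to this coefficient. Since
$(g_s)_y(x,0)=0$, we obtain more precisely
\begin{equation}\label{eq:etalin}
 \eta(g_s(x))=M(s,x)\eta(x)\qquad\text{if }\alpha>0 .
\end{equation}

\paragraph{Step 3 (its degree is $\sigma\alpha$)}
Fix a component $\eta_i\not\equiv0$. As $\mathcal V$ is a cone of dimension $k+1$,
some nonzero homogeneous polynomial in the $k+2$ variables $(\eps,x,y_i)$ vanishes
on it. Substitute $\eps=t^e$ and $y_i=Y_i(t,x)$. Keep the monomials
$\eps^ax^\mu y_i^j$ for which $ea+lj$ is least. This gives a nontrivial relation
\begin{equation}\label{eq:rel}
 \sum_jP_j(x)\,\eta_i(x)^j=0 .
\end{equation}
Both $ea+lj$ and $a+|\mu|+j$ are constant on these monomials. So each nonzero
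$P_j$ is homogeneous of degree $d_0-j\alpha$, with $d_0$ independent of $j$.

The regular map $g^{(\sigma)}$ in \eqref{eq:g} sends $W_0$ onto itself. For
generic $x$ near $x_0$ we therefore have $\eta_i(x)\ne0$, and
$P_j(g^{(\sigma)}(x))\ne0$ for every nonzero $P_j$. Let $p(s)=\eta_i(g_s(x))$ be
the nonzero polynomial given by \eqref{eq:etapoly}. By \eqref{eq:rel},
\[
 \sum_jP_j(g_s(x))\,p(s)^j\equiv0 .
\]
The nonzero terms have degrees $\sigma(d_0-j\alpha)+j\deg p$ in $s$. Two of these
degrees must coincide, and so
\begin{equation}\label{eq:deg}
 \deg p=\sigma\alpha .
\end{equation}

\paragraph{Step 4 (the leading term is a translation)}
By \eqref{eq:deg}, $\alpha\ge0$. If $\alpha>0$, then \eqref{eq:etalin} and
Lemma~\ref{lem:cone} give $\deg p\in\{0,\sigma\}$, which contradicts
$0<\alpha<1$. Hence $\alpha=0$ and $l=e$. Now \eqref{eq:deg} gives
$\eta(g_s(x))=\eta(x)$ for generic $x$, and by continuity for all $(s,x)$ near
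$(0,x_0)$. Iterating, $\eta(\widehat G(\mathbf s,x))=\eta(x)$ for small
$\mathbf s$. By Lemma~\ref{lem:generic}, for generic $x$ these points
$\widehat G(\mathbf s,x)$ cover an open set. So $\eta$ is constant.

We have proved that either $Y\equiv0$, or $Y$ has order exactly $e$ in $t$ and a
constant leading coefficient $b$. In the first case put $b=0$.

\paragraph{Step 5 (there are no further terms)}
Regard $b$ as the vector $(0,b)$. The variety $V-b$ is invariant under
$u\mapsto\Phi_\tau(u+b)-b$. This map has the form \eqref{eq:scheme} with
nonlinearity $\mathcal N(\cdot+b)-Ab$, so it has the same limit $g_s$. Its
coefficients may be complex, but Steps 2--4 did not use their reality. The
corresponding branch of $V-b$ is $Y-t^eb$, which vanishes to order greater than
$e$. By Steps 2--4 it vanishes identically. Thus $V$ contains an open part of the
affine subspace $\{y=b\}$. Both are irreducible of dimension $k$, so they are
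equal. \qed

%======================================================================
\section{Proof of Theorem~\ref{thm:access}}\label{app:access}

Let $W$ be the complexified hull and $W_0$ its direction space. As in
\ref{app:rigid}, $W_0$ is $g$-invariant. For $\boldsymbol\tau$ in a small complex
polydisc, put
$G_m(\boldsymbol\tau,u)=\Phi_{\tau_m}\circ\dots\circ\Phi_{\tau_1}(u)$.

Call $u\in W$ \emph{good} if $\det\partial_{\boldsymbol\tau}G_k(\cdot,u)$ is not
identically zero. The Taylor coefficients of this determinant are polynomials in
$u$, so the points that are not good form an algebraic subset of $W$. For
$v\in W_0$,
\[
 \eps\,G_k(\eps^{D-1}\mathbf s,\,u^0+v/\eps)\longrightarrow\widehat G(\mathbf s,v)
 \qquad(\eps\to0),
\]
locally uniformly in $\mathbf s$ and hence with derivatives. By
Lemma~\ref{lem:generic}, good points exist, so that algebraic subset is proper. We
must show that $u^0$ itself is good.

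Let $\rho_m$ be the maximal rank of $G_m(\cdot,u^0)$. Then $\rho_0=0$, and
$\rho_m\le\rho_{m+1}\le k$ because $\Phi_0=\Id$. Suppose that
$\rho_{m+1}=\rho_m$. Choose $\boldsymbol\tau^*$ at which $G_m(\cdot,u^0)$ has rank
$\rho_m$, and let $u^*$ be its image. By the rank theorem, $G_m$ near
$\boldsymbol\tau^*$ and $G_{m+1}$ near $(\boldsymbol\tau^*,0)$ parametrize the
same germ $\mathcal M\subset W$ of a complex manifold of dimension $\rho_m$. Hence
\begin{equation}\label{eq:localinv}
 \Phi_\tau(u)\in\mathcal M\qquad
 \text{for $u\in\mathcal M$ near $u^*$ and small $\tau$.}
\end{equation}
The Zariski closure of $\mathcal M$ is irreducible, and it is invariant by
\eqref{eq:localinv}. By analytic continuation it contains
$G_m(\mathbf 0,u^0)=u^0$. By Theorem~\ref{thm:rigid} it is an affine subspace, so
it equals $W$.

Thus $\mathcal M$ contains good points $u$ arbitrarily close to $u^*$. For such a
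point, \eqref{eq:localinv} gives $G_k(\boldsymbol\tau,u)\in\mathcal M$ for all
small $\boldsymbol\tau$, and this map has rank $k$ somewhere. Therefore
$\rho_m=k$. So the ranks increase strictly until they reach $k$, and $\rho_k=k$. A
nonzero holomorphic function cannot vanish on a real open set, which completes
the proof. \qed

%======================================================================
\section{Proof of Theorem~\ref{thm:round}}\label{app:round}

Let $W'$ be an invariant real affine subspace containing $u^0$, and let $\vol$ be
Lebesgue measure on it. If $W'$ is a point, there is nothing to prove for $W'$.
The compact set $K'=W'\cap\{E\le E(u^0)+\frac12\}$ is forward invariant and
contains finitely many equilibria. All constants below are uniform over step
sequences in $\mathcal I$.

\paragraph{Step 1 (near an equilibrium)}
Let $q\in K'$ be an equilibrium, and put
$\mathcal H(v)=\langle\nabla^2E(q)v,v\rangle$. Since $F$ is tangent to $W'$, the
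Hessian preserves the direction space of $W'$ and is nondegenerate on it. By
\eqref{eq:scheme}, $\Phi_\tau(q)=q$. Expanding \eqref{eq:adm} at $q$ gives
\[
 \mathcal H(D\Phi_\tau(q)v)\le\mathcal H(v)-2c_0|\nabla^2E(q)v|^2 .
\]
By continuity, there are $c>0$ and a closed ball $B_q$ about $q$, containing no
other equilibrium, such that
\begin{equation}\label{eq:conefield}
 \mathcal H(\Phi_\tau(u)-\Phi_\tau(u'))\le\mathcal H(u-u')-c|u-u'|^2
 \qquad(u,u'\in B_q,\ \tau\in\mathcal I).
\end{equation}

If $q$ is stable in $W'$, then $\mathcal H^{1/2}$ is a norm on the direction
space, and by \eqref{eq:conefield} the maps $\Phi_\tau$ are uniform contractions
near $q$. Let $O_q\subset W'$ be an open ball about $q$ for this norm whose double
lies in $B_q$. If $q$ is not stable in $W'$, let $O_q\subset B_q\cap W'$ be any open
ball about $q$. Shrink these sets until they are disjoint and $\Phi_\tau(O_q)$
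misses $O_{q'}$ whenever $q'\neq q$.

On $K'\setminus\bigcup_qO_q$, the gradient is bounded away from zero. By
\eqref{eq:adm}, at most $m_0$ iterates of any orbit in $K'$ lie there, for a fixed
$m_0$. Each orbit therefore ends in one $O_q$. Since $\nabla E\to0$ along it, it
converges to $q$. Let $T(u)$ be the first time at which the orbit of $u$ enters
some $O_q$ with $q$ stable in $W'$, and put $T(u)=\infty$ if it never does.

\paragraph{Step 2 (few points linger near saddles)}
We claim that, for some $\gamma'>0$,
\begin{equation}\label{eq:vol}
 \vol\{u\in K':\ T(u)>m\}\le C\ee^{-\gamma'm}.
\end{equation}
Suppose that $q$ is not stable in $W'$, and choose a direction $v$ in $W'$ with
$\mathcal H(v)<0$. Take two points of $O_q$ whose difference is parallel to $v$. By
\eqref{eq:conefield}, as long as both orbits stay in $O_q$, the value of
$-\mathcal H$ on their difference grows by a fixed factor larger than $1$ per
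step. If both stay for $l$ iterates, the initial distance is at most
$C\ee^{-\gamma l}$, with $\gamma>0$. By Fubini's theorem, the points that stay for
$l$ iterates have volume at most $C\ee^{-\gamma l}$.

On $K'$, the Jacobian of $\Phi_\tau|_{W'}$ is bounded away from zero, and the
number of preimages of a point is bounded by B\'ezout's theorem. So there is
$L_0>1$ with $\vol(K'\cap\Phi_\tau^{-1}B)\le L_0\vol(B)$ for all measurable
$B\subset W'$. Put
\[
 \Theta=\frac{\log L_0}{\gamma},\qquad
 \theta=\frac{1}{(2m_0+1)(1+\Theta)^{2m_0}} .
\]
Suppose that $T(u)>m>1/\theta$. The indices $0,\dots,m$ split into at most
$2m_0+1$ consecutive blocks. Each block is either a single index outside all the
$O_q$, or a run inside one $O_q$ with $q$ not stable. Some block, starting at $t$
and of length $l$, satisfies
\[
 l\ge\Theta t+\theta m .
\]
Otherwise consecutive starting indices would satisfy $t'<(1+\Theta)t+\theta m$,
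and summing would give $m+1\le m$. This block is a run, since $l>1$. For given $t$
and $q$, the initial points with such a run have volume at most
\[
 L_0^t\,C\ee^{-\gamma(\Theta t+\theta m)}=C\ee^{-\gamma\theta m}.
\]
Summing over $t\le m$ and over $q$ proves \eqref{eq:vol}.

\paragraph{Step 3 (from volume to step sizes)}
Take $W'=W$ and $k\ge1$. By Theorem~\ref{thm:access}, $J=\det DG$ is real-analytic
and not identically zero on $\mathcal I^k$. The standard sublevel estimate for
analytic functions, a consequence of Weierstrass preparation, gives
$\mathbb P(|J|\le\rho)\le C\rho^{\beta_1}$ for some $\beta_1>0$.

For $0<\rho<1$, divide $\mathcal I^k$ into $O(\rho^{-k})$ cubes of side at most
$c'\rho$. Where $|J|>\rho$, the least singular value of $DG$ is at least a
constant times $\rho$, and $DG$ is Lipschitz. If $c'$ is small, $G$ is therefore
injective with $|J|>\rho/2$ on every cube that meets $\{|J|>\rho\}$. Hence
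\[
 \mathbb P(G\in B)\le C\rho^{\beta_1}+C\rho^{-k-1}\vol(B).
\]
Optimizing $\rho$ gives $\mathbb P(G\in B)\le C\vol(B)^{\beta_2}$ with
$\beta_2>0$. Apply this to the set in \eqref{eq:vol}, formed with the fixed steps
$\tau_{k+1},\tau_{k+2},\dots$. For the orbit of $u^0$ we obtain
\begin{equation}\label{eq:tail}
 \mathbb P(T>m)\le C\ee^{-\gamma''m},\qquad\gamma''>0 .
\end{equation}
This proves (i).

\paragraph{Step 4 (propagation of errors)}
Suppose that $T=T(u^0)$ is finite for $W'$. Let $L_1\ge2$ be a common Lipschitz
constant of the $\Phi_\tau$ on a ball containing the unit neighbourhood of $K$. Up
to time $T$, a $\delta$-orbit in $W'$ has error at most $2L_1^T\delta$, provided
this is at most $1$. From time $T$ on, the exact orbit stays in $O_q$. While the
computed orbit stays in the double of $O_q$, its error $e_m$ in the norm
$\mathcal H^{1/2}$ satisfies $e_{m+1}\le\lambda e_m+C\delta$ with $\lambda<1$. By
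induction it never leaves if $L_1^T\delta$ is small enough. Thus there are
$C_1,c_1>0$ such that
\begin{equation}\label{eq:err}
 \sup_m|\tilde u^m-u^m|\le C_1L_1^T\delta
 \qquad\text{whenever }C_1L_1^T\delta\le c_1 .
\end{equation}
For $W'=W$, \eqref{eq:tail} gives
$\mathbb P(C_1L_1^T>\Lambda)\le C\Lambda^{-\beta}$ with
$\beta=\gamma''/\log L_1$. This proves (ii).

The first assertion of (iii) is \eqref{eq:err}. For the second, \eqref{eq:vol}
shows that almost every point of $K'$ converges to an equilibrium that is stable
in $W'$, and hence different from $u^\infty$. \qed

%======================================================================
\section{Proof of Theorem~\ref{thm:oneD}}\label{app:oneD}

Write $W(u^0)=b+W_0$ as in Proposition~\ref{prop:AC}. Since $u^0$ is not an
equilibrium, $W_0\ne\{0\}$. Let $z=\sum_at_aw_a$, with real $t_a$ that are
linearly independent over $\mathbb Q$. A relation $z_i=\varsigma z_j$ with
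$\varsigma=\pm1$ holds for $z$ if and only if it holds throughout $W_0$.

The eigenvalue $\xi^2$ determines $\cos(2\pi\xi/N)$. So the map
$(u_j)\mapsto(u_{j-1}+u_{j+1})$ is a polynomial in $L$ and preserves $W_0$. Hence
\begin{equation}\label{eq:nb}
 z_i=\varsigma z_j\quad\Longrightarrow\quad
 z_{i-1}+z_{i+1}=\varsigma(z_{j-1}+z_{j+1}).
\end{equation}
Applying \eqref{eq:nb} repeatedly gives, for $\nu=\pm1$,
\begin{equation}\label{eq:prop}
 z_i=\varsigma z_j,\ \ z_{i+1}=\varsigma z_{j+\nu}\quad\Longrightarrow\quad
 z_{i+l}=\varsigma z_{j+\nu l}\ \text{ for all }l .
\end{equation}
Two consecutive relations therefore extend to a symmetry of $z$.

\paragraph{Zero nodes}
If $z_i=0$, then \eqref{eq:nb} with $j=i$ and $\varsigma=-1$ gives
$z_{i+1}=-z_{i-1}$. By \eqref{eq:prop}, $z$ is odd about $i$. The set of zero
nodes, lifted to $\Z$, is thus invariant under reflection in each of its points.
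If it is nonempty, it is an arithmetic progression with difference $m\ge2$
dividing $N$.

Suppose that $b\ne0$, and translate so that the zero nodes are the multiples of
$m$. Both $b$ and $Lb=\kappa^{-2}(b-b^3)$ are supported there, so their discrete
Fourier transforms have period $N/m$. Whenever $\widehat b(\xi)\ne0$, the $m$
aliases of $\xi$ must therefore all have the same modulus. This forces $m=2$ and
$\xi=\pm N/4$, so $b_{j+2}=-b_j$. The elements of $W_0$ are odd about every even
node, so they satisfy the same identity. Then $u^0$ does too, contrary to
hypothesis. Hence $b=0$ and $u^0\in W_0$.

\paragraph{Nonzero nodes}
Let $z_i=\varsigma z_j\neq0$. Suppose first that $z_{i+1}=-z_{i-1}$. Applying
\eqref{eq:nb} to this relation gives $z_{i+2}+z_{i-2}=-2z_i$. By rational
independence, $z_{i+2}=-z_i$. Then \eqref{eq:prop} gives $z_{l+2}=-z_l$ for all
$l$, and the same holds for $u^0$, which is excluded.

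So the two sides of the conclusion of \eqref{eq:nb} are nonzero. A nonzero sum of
two elements of $\{0,\pm t_1,\dots,\pm t_k\}$ determines its summands. Hence
$z_{i+1}=\varsigma z_{j+\nu}$ for some $\nu$. By \eqref{eq:prop}, the relation
$z_i=\varsigma z_j$ comes from a symmetry of $z$.

All the relations defining $W_0$ thus come from $H=\Stab(z)$, and $H$ fixes $W_0$
pointwise. So $W_0=\Fix(H)$ and $H\subset\Stab(u^0)$. The subspace
$\Fix(\Stab(u^0))$ is invariant and contains $u^0$. Therefore
\[
 W(u^0)\subset\Fix(\Stab(u^0))\subset\Fix(H)=W(u^0),
\]
which proves the theorem. \qed

\end{document}
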